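# The Width Needed to Estimate Attention Scores with Fewer Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Spexphormer sparsifies a Graph Transformer using the attention scores of a narrow, one-head network. Its theory shows that query/key width $O(\varepsilon^{-2}\log n)$ reproduces the scores of a norm-bounded *one-head* network on $n$ nodes to relative error $\varepsilon$. Most of the networks it sparsifies, however, have several heads. We study the worst-case cost of the missing heads.

Let $B$ bound the product of the query and key norms. For fixed $B$, at most a fixed number $H\ge2$ of heads, $\varepsilon\to0$ and sufficiently large $n$, the width one head needs to match the head-averaged scores is $\varepsilon^{-\theta(B)+o(1)}\log n$, where

$$\theta(B)=\max\Big\{2,\ \frac{\pi}{2\arctan(\pi/(2B))}\Big\}.$$

The Johnson–Lindenstrauss exponent therefore survives exactly up to $B=\pi/2$.

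We also consider the weaker requirement that no score be under-estimated by more than a factor $\alpha$. For two heads, $B\to\infty$, $n\le e^{B^3}$ and $\log B\ll\log d\ll B/\log B$, one head of width $d$ has optimal worst-case $\log\alpha=(\pi\beta_*+o(1))B/\log d$, where $\beta_*=0.2801\ldots$ is Bernstein's constant. Finally, if the estimator's logits are polynomially bounded in $B$, removing just one of $H$ heads can force $\log(2d)\log(2\alpha)\ge B^{1-o(1)}$. Throughout, estimators may assign arbitrary query and key vectors to the nodes.

## 1 Introduction

Graph Transformers model long-range interactions well, but their memory use grows with the number of attention edges. Spexphormer (Shirzad et al., 2024a) reduces this cost in two stages. A narrow network is trained on the whole attention pattern, and its scores decide which edges a wide network will see.

Two results support the method. Theorem E.4 of that paper shows that the queries and keys of a norm-bounded network can be projected to dimension $O(\varepsilon^{-2}\log n)$ while changing each score by a factor $1+O(\varepsilon)$. Proposition E.7 shows that under-estimating the scores by a factor $\alpha$ costs at most a factor $\alpha$ in the number of sampled edges.

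Both results concern one head. In the experiments the estimator always has one head, while the final network has two or four on twelve of the fifteen datasets. The method thus compresses the number of heads as well as the width. We ask whether the guarantees extend to this second compression.

**Our approach.** All heads of the final network share one sampled graph, so the estimator must account for all of them. We take their average as its target. Two heads with logits $B\rho$ and $-B\rho$ average to scores proportional to $\cosh(B\rho)$, so a single head needs the logit $\log\cosh(B\rho)$. This function is smooth on the real line but singular at $\rho=\pm\mathrm i\pi/(2B)$.

A low-rank logit matrix, averaged over pairs of unit vectors with inner product $\rho$, is close to a holomorphic function on the unit disc, and the rank controls the size of that function. The required width changes when the singularities enter the disc.

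Our contributions are the following.

1. We find the exact exponent of $1/\varepsilon$ for one-head estimation of a multi-head layer, together with the factor $\log n$, for large $n$ (Theorem 1).
2. We find the trade-off between width and under-estimation for two heads at large $B$, including its leading constant (Theorem 2).
3. We show that, for polynomially bounded logits, nearly the same trade-off applies as soon as one head is missing (Theorem 3).

## 2 Related Work

**Compressing Graph Transformers.** Shirzad et al. (2024b) extend the projection theorem to fully narrow networks under low-rank or clustering assumptions. They also treat one head, and list impossibility results as future work.

**The softmax bottleneck.** Yang et al. (2018) observed that a mixture of softmaxes can have a log-probability matrix of high rank. Ganea et al. (2019) study the resulting loss. Our results quantify this observation for norm-bounded components.

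**The number of heads.** Yu et al. (2025), Rajaraman et al. (2026) and Hsu and Xu (2026) prove limits on computing particular functions with few heads. Usami et al. (2026) show that exactly fusing heads can require exponentially many atoms. These works concern the outputs of a layer. We study its scores on a fixed graph, where the estimator may memorize a vector for every node.

**Approximate rank.** Combining a power series with a random projection, as in Lemma 4, follows Udell and Townsend (2019) and Budzinskiy (2024). Budzinskiy obtains rank $O(\varepsilon^{-2}\log(1/\varepsilon)\log n)$ for functions of inner products whose derivatives grow at most geometrically, a condition that excludes $\log\cosh$. Alon (2009) proves a lower bound with exponent 2, and we borrow his use of entrywise powers to gain a factor $\log n$.

Reducing trace-norm bounds to approximation theory goes back to Razborov (2003) and Sherstov (2011). Jayaram et al. (2026) use approximate rank to bound the dimension of single-vector embeddings of a maximum of inner products. Of the work we know, theirs is closest to Theorem 2. Our problem differs in that the error is one-sided, averaged, and measured only on the edges of a graph. The use of harmonic measure to quantify analytic continuation is classical; see Trefethen (2020).

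## 3 Preliminaries and Notation

**Heads and layers.** An attention pattern is a directed graph on $n\ge2$ nodes with nonempty neighborhoods $\mathcal N(i)$. Self-loops are allowed. A *head of width $d$* consists of vectors $\mathbf q_i,\mathbf k_j\in\mathbb R^d$ and has scores

$$a_{ij}=\frac{\exp\langle \mathbf q_i,\mathbf k_j\rangle}{\sum_{u\in\mathcal N(i)}\exp\langle \mathbf q_i,\mathbf k_u\rangle},\qquad j\in\mathcal N(i).$$

It has *scale $B$* if $\max_i\|\mathbf q_i\|\cdot\max_j\|\mathbf k_j\|\le B$. The norm assumptions of Shirzad et al. (2024a) make $B$ a constant. A *layer* is a collection of heads on one pattern, and $A$ denotes the average of their score matrices.

**Estimators.** An estimator is another layer on the same pattern, with average scores $\widehat A$. Its vectors are arbitrary unless we say otherwise, so our lower bounds hold whatever network computes them. It is *$\varepsilon$-accurate* if $|\log(\widehat A_{ij}/A_{ij})|\le\varepsilon$ on every edge.

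**Sampling overhead.** We use two weaker measures of quality, both taken over the edges:

$$\alpha=\max_{i,j}\frac{A_{ij}}{\widehat A_{ij}},\qquad \kappa=\frac1n\sum_{i,j}\frac{A_{ij}^2}{\widehat A_{ij}},\qquad 1\le\kappa\le\alpha .$$

The first is the factor in Proposition E.7. Requiring it for each of $H$ heads separately changes it by at most a factor $H$.

The second measures variance. Suppose each node draws $c$ neighbors from $\widehat A$ with replacement and weights them by $A_{ij}/(c\widehat A_{ij})$. Then the row sums have average variance $(\kappa-1)/c$. We prove upper bounds on $\alpha$ and lower bounds on $\kappa$.

## 4 Results

An estimator that keeps every head is $\varepsilon$-accurate at width $O(B^2\varepsilon^{-2}\log n)$ per head, by projecting each head separately. This is the baseline for the results below.

### 4.1 Accurate Estimation with One Head

**Theorem 1.** *Fix $B>0$, $H\ge2$ and $\gamma>0$, and let $\theta=\max\{2,\pi/(2\arctan(\pi/(2B)))\}$. The following hold for all sufficiently small $\varepsilon$.*

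*(a) Every layer with at most $H$ heads of scale $B$, on any pattern, has an $\varepsilon$-accurate one-head estimator of width at most $\varepsilon^{-\theta-\gamma}\log n$.*

*(b) For every $n$ with $\log n\ge\varepsilon^{-\gamma}$, there is a two-head layer of scale $B$ on the complete pattern for which every $\varepsilon$-accurate one-head estimator has width at least $\varepsilon^{-\theta+\gamma}\log n$.*

The bound of Theorem E.4 thus fails for two heads at every scale above $\pi/2$. The exponent grows as $B+O(1/B)$; for example, $\theta(8)\approx8.1$.

### 4.2 Trading Width for Samples

Bernstein's constant is

$$\beta_*=\inf_g\ \sup_{x\in\mathbb R}\big|\,|x|-g(x)\big|,$$

where $g$ ranges over entire functions of exponential type at most 1. It is also the limit of $k$ times the error of best degree-$k$ approximation to $|x|$ on $[-1,1]$ (Bernstein's theorem; see Lubinsky, 2007). Its value is $0.2801\ldots$ (Varga and Carpenter, 1985).

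**Theorem 2.** *Fix $\gamma>0$.*

*(a) Let $B\ge1$ and $\lambda\ge5$. Every two-head layer of scale $B$, on any pattern, has a one-head estimator of width $O_\gamma(\lambda B^2\log n)$ with*

$$\log\alpha\le(\pi\beta_*+\gamma)\frac{B}{\log\lambda}+3 .$$

*(b) For all sufficiently large $B$, there is a two-head layer of scale $B$ on a pattern with $n\le e^{B^3}$ for which every one-head estimator of width $d$ satisfies*

$$\log(B^4d)\cdot\log(B^{16}\kappa)\ge(\pi\beta_*-\gamma)B .$$

For $n\le e^{B^3}$, the two parts match when $\log B\ll\log d\ll B/\log B$. On the pattern in (b), either the width or the sampling overhead is $e^{\Omega(\sqrt B)}$. Two heads achieve constant overhead there at width polynomial in $B$.

### 4.3 Removing a Single Head

**Theorem 3.** *Fix $H\ge2$ and $K\ge2$. There is a constant $C$ such that, for all sufficiently large $B$, some $H$-head layer of scale $B$ on a pattern with $n\le e^{B^3}$ has the following property. Every estimator with fewer than $H$ heads of width $d$, whose logits are at most $B^K$ in absolute value on all pairs of nodes, satisfies*

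$$\log(2d)\cdot\log(2\kappa)\ge B\,e^{-C\sqrt{\log B}} .$$

The bound is tight up to a factor $B^{o(1)}$. Merging two heads by Theorem 2(a) and projecting the others gives $H-1$ heads with logits $O(B)$, width $O(\lambda B^2\log n)$ and $\log\alpha=O(1+B/\log\lambda)$.

## 5 Conclusion & Limitations

In the worst case, the guarantee behind Spexphormer depends on keeping the heads. A one-head estimator loses the $\varepsilon^{-2}$ rate once $B>\pi/2$. At large $B$, it cannot keep both its width and its sampling overhead polynomial in $B$. One narrow head for each head of the final network avoids both problems.

These results concern scores. They do not show that trained networks are hard instances, or that poor scores must give poor predictions. The hard graphs are large, and those in Theorems 2 and 3 are specially constructed.

Our upper bounds are existence results that use nonlinear functions of the original queries and keys. Linear query and key maps can realize them when the nodes' hidden states are linearly independent. We do not know whether Theorem 3 holds without the bound on the logits, or whether Theorems 2(b) and 3 hold on complete patterns.

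## A Notation Table

| Notation | Definition |
|---|---|
| $\mathbb D_R^m$ | The complex polydisc of radius $R$ in $m$ variables, centered at 0 |
| $\Omega,\ \mu$ | The product $(S^{N-1})^m$ of unit spheres, and its uniform probability measure |
| $\mathbb P_\rho,\ \mathbb E_\rho$ | The uniform law on pairs $x,y\in\Omega$ with $\langle x_l,y_l\rangle=\rho_l$ for $l\le m$; both marginals are $\mu$ |
| Kernel | A matrix indexed by the cells of a finite partition of $\Omega$, viewed as a function on $\Omega^2$ |
| $\lVert Z\rVert_p$ | The norm of a kernel in $L_p(\mu\otimes\mu)$ |
| $c,\ C$ | Positive constants depending only on the fixed parameters; they may change between uses |

## B Theory

### B.1 Tools

The first lemma turns holomorphic functions into low-rank matrices. The second goes in the other direction.

**Lemma 4.** *Fix $R>1$ and $H$. Let $\rho_{ij}=(\langle x_i^l,y_j^l\rangle)_{l\le H}$, where all vectors have norm at most 1. Let $g_1,\dots,g_n$ be holomorphic on $\mathbb D_R^H$, bounded by $M$, and real at real points. For $0<\eta\le M$, the matrix $(g_i(\rho_{ij}))$ is entrywise within $\eta$ of a matrix of rank at most $C(M/\eta)^2\log n$.*

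*Proof.* The Taylor coefficients of $g_i$ satisfy $|c_{i\nu}|\le MR^{-|\nu|}$. The vectors

$$\bigoplus_\nu c_{i\nu}R^{|\nu|/2}\bigotimes_l(x_i^l)^{\otimes\nu_l}\qquad\text{and}\qquad\bigoplus_\nu R^{-|\nu|/2}\bigotimes_l(y_j^l)^{\otimes\nu_l}$$

have norms at most $CM$ and $C$, and inner product $g_i(\rho_{ij})$. By the Johnson–Lindenstrauss lemma, dimension $O(\xi^{-2}\log n)$ preserves these inner products up to $\xi$ times the product of the norms. Take $\xi=c\eta/M$. ∎

**Lemma 5.** *Fix $R\in(0,1)$ and $m$, and let $N\ge3$. Let $Z$ be a real kernel of rank at most $r$, and put $M=\sqrt r\,\|Z\|_2$. There is a function $\phi$, holomorphic near $\overline{\mathbb D_R^m}$ and real at real points, such that $|\phi|\le M$ on this polydisc and*

$$|\phi(\rho)-\mathbb E_\rho Z|\le CMe^{-cN}\qquad\text{for }\rho\in[-R,R]^m.$$

*Proof.* The singular values of $Z$ as an operator on $L_2(\mu)$ sum to at most $M$. Expand its singular functions in products of spherical harmonics. The Funk–Hecke formula and Cauchy–Schwarz give

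$$\mathbb E_\rho Z=\sum_{\nu\in\mathbb N^m}c_\nu\prod_lG_{\nu_l}(\rho_l),\qquad\sum_\nu|c_\nu|\le M,$$

where $G_j$ is the Gegenbauer polynomial of $S^{N-1}$ with $G_j(1)=1$. Laplace's formula states that

$$G_j(z)=\mathbb E\big(z+\mathrm i\xi\sqrt{1-z^2}\big)^j,$$

where $\xi$ is one coordinate of a uniform point of $S^{N-2}$. Both formulas are in Atkinson and Han (2012, Chapter 2).

Define $\phi$ by restricting each such expectation to the event $|\xi|\le(1-R)/2$. On this event the base has modulus below 1 for all complex $|z|\le R$, which gives holomorphy and the bound $M$. For real $z\in[-1,1]$ the base always has modulus at most 1, and the omitted event has probability at most $Ce^{-cN}$. Symmetry of $\xi$ makes $\phi$ real at real points. ∎

**Lemma 6.** *Let $P$ be a polynomial of degree at most $D$ in each of $m$ variables. Let $I$ be a real cube with center $z_0$ and half-side $\ell$. For all $z\in\mathbb C^m$,*

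$$|P(z)|\le(D+1)^{2m}\,e^{D\|z-z_0\|_1/\ell}\ \operatorname{avg}_I|P| .$$

*Proof.* Rescale $I$ to $[-1,1]^m$ and expand $P$ in products of Legendre polynomials. The coefficient of index $\nu$ is at most $\prod_l(2\nu_l+1)\operatorname{avg}_I|P|$ in modulus. Laplace's formula bounds the $j$th Legendre polynomial by $(|z|+\sqrt{1+|z|^2})^j\le e^{j|z|}$. Sum over $\nu$. ∎

We also use the **two-constants theorem** (Ransford, 1995). Let $u$ be subharmonic near the closed upper half-disc of radius $R$, with $u\le u_0$ on the diameter and $u\le u_1$ on the arc. Then, inside the half-disc,

$$u(z)\le u_0+\omega_R(z)(u_1-u_0),\qquad\omega_R(z)=\frac2\pi\arg\frac{R+z}{R-z}.\tag{1}$$

### B.2 Accurate Estimation with One Head

*Proof of Theorem 1(a).* We may assume there are exactly $H$ heads. Write the logits of head $l$ as $B\rho_{ij,l}$, with $\rho_{ij}$ as in Lemma 4. Up to a constant in each row, $\log A_{ij}=f_i(\rho_{ij})$, where

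$$f_i(\rho)=\log\sum_lw_{il}e^{B\rho_l}$$

and $w_i$ is a probability vector.

Choose $0<a<\pi/(2\theta)=\min\{\pi/4,\arctan(\pi/(2B))\}$, and then $R>1$ with $BR\tan a<\pi/2$. The map $z\mapsto R\tanh z$ sends the strip $|\operatorname{Im}z|<\pi/4$ conformally onto $\mathbb D_R$. Moreover $|\operatorname{Im}\tanh z|\le\tan|\operatorname{Im}z|$ on this strip. Hence, when all $|\operatorname{Im}z_l|\le a$, each $e^{BR\tanh z_l}$ has real part at least $e^{-BR}\cos(BR\tan a)>0$. Therefore

$$F(z)=f_i(R\tanh z_1,\dots,R\tanh z_H)$$

is holomorphic and bounded by $C$ near this product of strips, uniformly in $i$.

Let $\chi(z)=\frac1{2\pi}\big(\frac{\sin(z/2)}{z/2}\big)^2$. For $k\in\mathbb Z^H$ define the entire function

$$F_k(z)=\int_{\mathbb R^H}F(v)\prod_l\chi(z_l-v_l)e^{\mathrm ik_l(z_l-v_l)}\,dv .$$

Shifting each contour to $\operatorname{Im}v_l=-a\operatorname{sgn}k_l$ gives

$$|F_k(z)|\le Ce^{(b-a)\|k\|_1}\qquad\text{whenever all }|\operatorname{Im}z_l|\le b\le\pi/4 .$$

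Since $\chi(0)=1/(2\pi)$ and $\chi$ vanishes at the other multiples of $2\pi$, Poisson summation gives $\sum_kF_k=F$ on $\mathbb R^H$.

The partial sum over $\|k\|_1\le\sigma$ is real on $\mathbb R^H$, where its error is at most $C\sigma^He^{-a\sigma}$. On the full product of strips it is bounded by $M=C\sigma^He^{(\pi/4-a)\sigma}$. Some $\sigma=(1+o(1))a^{-1}\log(1/\varepsilon)$ makes the error at most $\varepsilon/4$, and then $M/\varepsilon=\varepsilon^{-\pi/(4a)-o(1)}$.

Transfer the partial sum to $\mathbb D_R^H$ and apply Lemma 4 with $\eta=\varepsilon/4$. This gives logits of rank $\varepsilon^{-\pi/(2a)-o(1)}\log n$ within $\varepsilon/2$ of $f_i(\rho_{ij})$. Their softmax is $\varepsilon$-accurate. Taking $a$ close enough to $\pi/(2\theta)$ finishes the proof. ∎

*Proof of Theorem 1(b).* Put $L=\log(1/\varepsilon)$. For a one-head estimator of width $d$ on the complete pattern, the matrix $\log\widehat A$ plus any row constants has rank at most $d+1$.

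Suppose first that $B\le\pi/2$. Take two equal heads with $\mathbf q_i=\mathbf k_i=\sqrt B\,e_i$. An $\varepsilon$-accurate estimator yields a matrix of rank at most $d+1$ within $\varepsilon/B$ of the identity. Alon (2009) shows that a matrix with diagonal entries at least $1/2$ and off-diagonal entries at most $\eta$ in modulus, where $1/(2\sqrt n)\le\eta<1/4$, has rank at least $c\log n/(\eta^2\log(1/\eta))$. This proves the claim.

Now let $B>\pi/2$. Fix $\pi/(2B)<R<R'<1$ and an integer $J>2/\gamma$. We may assume $d\le\varepsilon^{-\theta}\log n$.

**The instance.** Let $N=\lfloor\log(n/3)/\log(3/\varepsilon)\rfloor$. The sphere $S^{N-1}$ has an $\varepsilon$-net of size at most $n/3$. Give the nodes features $x_i$ consisting of this net and its negative. Pad with further antipodal pairs and, if $n$ is odd, one zero vector.

The two heads have $\mathbf q_i=\pm\sqrt Bx_i$ and $\mathbf k_j=\sqrt Bx_j$. By symmetry their normalizers agree. Up to row constants, $\log A_{ij}=f(\langle x_i,x_j\rangle)$ with $f(\rho)=\log\cosh(B\rho)$.

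Let $T$ be the Taylor polynomial of $f$ at 0 of degree $J-1$. Put $g=f-T$, so that $|g(\rho)|\le C|\rho|^J$ on $[-1,1]$. Approximate $T(\langle x_i,x_j\rangle)$ within $\varepsilon$ by Lemma 4, and subtract the result from the estimator's shifted logits. Extend the difference to the sphere by rounding to the net. We obtain a kernel $Z$ with

$$\operatorname{rank}Z\le r:=d+\lceil C\varepsilon^{-2}\log n\rceil,\qquad|Z(x,y)-g(\langle x,y\rangle)|\le C\varepsilon\quad\text{for all }x,y.\tag{2}$$

**Powers of the kernel.** Let $p=\lfloor\varepsilon^{2/J}N\rfloor$. The assumption on $n$ gives $1\le p\le r$. For even $q$ we have $\|\langle x,y\rangle\|_q\le\sqrt{q/N}$, so

$$\|Z\|_{2p}\le C\varepsilon+C(2pJ/N)^{J/2}\le C\varepsilon .$$

For $1\le j\le p$, the entrywise power $Z^j$ has rank at most

$$\binom{r+j-1}{j}\le\frac{(2r)^j}{j!}\le e^p(2r/p)^j .$$

Lemma 5, applied to $Z^j$, therefore gives a function $\phi_j$ on $\mathbb D_{R'}$ with

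$$|\phi_j|\le e^pM^j,\qquad M=C\varepsilon\sqrt{r/p}.$$

Here $1\le M\le\varepsilon^{-C}$. Set $\phi_0=1$ and define a monic polynomial in $t$ by

$$\Phi(\rho,t)=\sum_{j=0}^p\binom pj(-1)^j\phi_j(\rho)\,t^{p-j}.$$

For $\rho\in\mathbb D_{R'}$ and $|t|=M$, we have $|\Phi|\le(2eM)^p$.

For real $\rho$ and $|t-g(\rho)|=\varepsilon$, the value $\Phi(\rho,t)$ differs from $\mathbb E_\rho(t-Z)^p$ by at most $e^{-cN}\varepsilon^{-Cp}$. This is at most $\varepsilon^p$, because $pL=o(N)$. So (2) gives $|\Phi|\le(C\varepsilon)^p$ on this circle.

Let $\tau(\rho)$ be a uniformly random root of $\Phi(\rho,\cdot)$, counted with multiplicity. Jensen's formula on the two circles gives

$$\mathbb E\log^+\frac{|\tau(\rho)|}{M}\le C\quad\text{on }\mathbb D_{R'},\qquad\mathbb E\log^+\frac{|\tau(\rho)-g(\rho)|}{\varepsilon}\le C\quad\text{on }(-R',R').\tag{3}$$

**Detecting the singularity.** Let $\delta=\varepsilon^{1/J}$. Choose finite-difference weights $b_0,\dots,b_J$, depending only on $J$, such that

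$$\delta^{-1}\sum_lb_l\,g(\rho+l\delta)=g'(\rho)+O(\delta^J)\qquad\text{on }[-1,1].$$

The function $G(\rho)=\cosh(B\rho)g'(\rho)=B\sinh(B\rho)-\cosh(B\rho)T'(\rho)$ is entire. Choosing the $J+1$ roots independently, define

$$u(\rho)=\mathbb E\log\Big|\frac{\cosh(B\rho)}{\delta}\sum_{l=0}^Jb_l\,\tau(\rho+l\delta)-G(\rho)\Big| .$$

Consider the product of the expression inside the modulus over all $p^{J+1}$ choices of roots. It is symmetric in the roots of each monic polynomial $\Phi(\rho+l\delta,\cdot)$. It is thus a polynomial in their coefficients, $\cosh(B\rho)$ and $G(\rho)$, and so is holomorphic in $\rho$. Consequently $u$ is subharmonic near $\overline{\mathbb D_R}$ once $R+J\delta<R'$.

For nonnegative $v_l$ we have $\log(1+\sum_{l=0}^Jv_l)\le\log(J+2)+\sum_l\log^+v_l$. Together with (3), this gives

$$u\le\log(\varepsilon/\delta)+C\quad\text{on }[-R,R],\qquad u\le\log(M/\delta)+C\quad\text{on }\overline{\mathbb D_R}.$$

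At $\rho_*=\mathrm i\pi/(2B)$ the factor $\cosh(B\rho_*)$ vanishes, so $u(\rho_*)=\log B$ whatever the roots are. Apply (1) at $\rho_*$, where

$$\omega:=\omega_R(\rho_*)=\frac4\pi\arctan\frac{\pi}{2BR}.$$

We get $\log B\le\log(\varepsilon/\delta)+\omega\log(M/\varepsilon)+C$. Substituting the value of $M$ yields

$$r\ge c\,p\,(\delta/\varepsilon)^{2/\omega}\ge\frac cL\,\varepsilon^{\,2/J-(1-1/J)\,2/\omega}\log n .$$

As $R\to1$ and $J\to\infty$, the exponent tends to $-\theta$. Since $\theta>2$, the term $C\varepsilon^{-2}\log n$ in $r$ is negligible for $R$ close to 1 and $J$ large. The bound on $d$ follows. ∎

### B.3 A Hard Attention Pattern

A bound on $\kappa$ is one-sided, and says little about edges carrying little attention. We therefore build a pattern on which attention is spread evenly over the values of $\rho$. Normalization of the scores then supplies the other side of the bound.

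We use two families of heads on features $x\in\Omega$.

- **Opposite heads.** Here $m=1$ and $H=2$, with $\mathbf q=\pm\sqrt Bx$ and $\mathbf k=\sqrt Bx$. Put $\psi(\rho)=|\rho|$.
- **Independent heads.** Here $m=H$, and head $l$ has $\mathbf q=\mathbf k=\sqrt Bx_l$. Put $\psi(\rho)=\max_l\rho_l$.

In both families the largest logit of a pair is $B\psi(\rho)$. Fix $R\in(0,1)$ and let $N=\lceil B^2\rceil$. Write $\mathbb P$ for the law that draws $\rho$ uniformly from $[-R,R]^m$ and then $(x,y)$ from $\mathbb P_\rho$.

**Lemma 7.** *For either family and all large $B$, there is a pattern whose nodes are $n\le e^{B^3}$ cells of equal measure partitioning $\Omega$, each with a feature from its cell, with the following property. Consider any estimator with $h\le H$ heads of width $d\le e^B$ and scores $\widehat a^1,\dots,\widehat a^h$. Put $Z_k(i,j)=\log(\sqrt n\,\widehat a^k_{ij})$, extended to non-edges by the softmax formula with the same denominator. Each $Z_k$ has rank at most $d+1$, and for all $t\ge0$,*

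$$\mathbb P\Big(\max_kZ_k-B\psi(\rho)\notin[-\log\kappa-t,\ t]\Big)\le Ce^{-t}+2e^{-10B}.\tag{4}$$

*Proof.* The sphere $S^{N-1}$ can be partitioned into at most $(CB)^N$ cells of equal measure and diameter at most $1/B$ (Feige and Schechtman, 2002). Take products of these cells and subdivide them equally, so that $B^N\le n\le e^{B^3}$. Pick a feature in each cell.

Let $\rho_{ij}$ be the vector of inner products between features $i$ and $j$. Put $W_{ij}=e^{B\psi(\rho_{ij})}\in[e^{-B},e^B]$. On the corresponding pair of cells, $|\log W_{ij}-B\psi(\rho)|\le2$.

Let $P_{ij}$ be the $\mathbb P$-measure of this pair of cells, so that $\sum_jP_{ij}=1/n$. Under $\mu\otimes\mu$, each $\rho_l$ has density at least $\frac12(1-R^2)^{N/2}$ on $[-R,R]$. Hence $P_{ij}\le e^{CN}n^{-2}$. Include each edge $(i,j)$ independently with probability

$$n^{3/2}P_{ij}/W_{ij}\le n^{-1/2}e^{CN+B}\le1 .$$

Every expected degree is at least $\sqrt n\,e^{-B}$. Every softmax normalizer of the reference layer has mean at most $\sqrt n$ and summands at most $e^B$. By Chernoff bounds, with probability $1-o(1)$ all neighborhoods are nonempty and all normalizers are at most $2\sqrt n$. In that case

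$$A_{ij}\ge\frac{W_{ij}}{2H\sqrt n}\qquad\text{on every edge.}\tag{5}$$

Give each included edge mass $\nu_{ij}=n^{-3/2}W_{ij}$, and each non-edge mass 0. Then $\mathbb E\nu_{ij}=P_{ij}$ and $\sum_{i,j}\mathbb E\nu_{ij}^2\le e^Bn^{-3/2}$. For a fixed set $S$ of pairs, the lower-tail bound for independent nonnegative variables shows that

$$P(S)\le\nu(S)+e^{-10B}\tag{6}$$

fails with probability at most $\exp(-\frac12n^{3/2}e^{-21B})$.

We need (6) for all sets $\{\max_kY_k>\log W\}$ and $\{\max_kY_k<\log W\}$, where the $Y_k$ are at most $H$ matrices of rank at most $e^B+1$. These sets are determined by the signs of at most $Hn^2$ quadratics in $O(ne^B)$ variables. A family of $s$ quadratics in $v\le s$ variables has at most $(Cs/v)^v$ sign patterns (Warren, 1968; Pollack and Roy, 1993). So there are at most $\exp(Cne^B\log n)$ such sets. Since $n\ge B^N$, a union bound gives a graph on which (5) holds and (6) holds for all of them.

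Fix this graph and any estimator, and let $Z=\max_kZ_k$. Each head's rows sum to 1, and $\widehat A\le\max_k\widehat a^k$. Using (5) for the second inequality, we obtain

$$\sum_{i,j}\nu_{ij}\frac{e^{Z_{ij}}}{W_{ij}}\le h,\qquad\sum_{i,j}\nu_{ij}\frac{W_{ij}}{e^{Z_{ij}}}\le4H^2\kappa .$$

By Markov's inequality, the sets $\{Z-\log W>t-2\}$ and $\{Z-\log W<2-t-\log\kappa\}$ each have $\nu$-mass at most $Ce^{-t}$. Each $Z_k$ is a rank-$d$ matrix plus row constants, so shifting it by a constant keeps its rank at most $d+1$. Thus (6) applies to both sets and gives (4). ∎

### B.4 Trading Width for Samples

*Proof of Theorem 2(a).* Choose $R>1$ and $\beta>\beta_*$ with $R\pi\beta\le\pi\beta_*+\gamma$. Take an entire function $g$ of type at most 1 that is within $\beta$ of $|x|$ on $\mathbb R$. By symmetrizing, we may assume it is real there.

The function $(g(z)-g(0))/z$ has type at most 1 and is bounded on $\mathbb R$. Such a function is at most $Ce^{|\operatorname{Im}z|}$ in modulus (Boas, 1954, Chapter 6). Hence

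$$|g(z)|\le C(1+|z|)e^{|\operatorname{Im}z|}.$$

Write the two logits as $B\rho_1$ and $B\rho_2$, and put $s=(\rho_1-\rho_2)/2\in[-1,1]$. Up to row constants,

$$\log A_{ij}=\tfrac B2(\rho_1+\rho_2)+B|s-b_i|+e_{ij},\qquad0\le e_{ij}\le\log2,$$

where $b_i$ depends on the two normalizers. Clipping $b_i$ to $[-1,1]$ changes only the row constant.

Write $s=R\tanh z$ and $b_i=R\tanh z_i$. Let $\sigma=\frac2\pi\log\lambda\ge1$, and define

$$G_i(s)=\frac{s-b_i}{z-z_i}\cdot\frac{g(\sigma(z-z_i))}{\sigma}.$$

For real $z$, the first factor lies in $(0,R]$, so $G_i(s)$ is within $R\beta/\sigma$ of $|s-b_i|$. On the strip $|\operatorname{Im}z|<\pi/4$, the first factor has modulus at most $2R\min\{1,1/|z-z_i|\}$. So $G_i$ is holomorphic on $\mathbb D_R$, with $|G_i|\le Ce^{\pi\sigma/4}=C\sqrt\lambda$.

Apply Lemma 4 with $\eta=1$ to $\frac B2(\rho_1+\rho_2)+BG_i(s)$. The resulting logits have rank $O(\lambda B^2\log n)$ and size $O(B)$. In each row, their difference from $\log A_{ij}$ lies in an interval of length

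$$\frac{2R\beta B}{\sigma}+2+\log2\le\frac{R\pi\beta B}{\log\lambda}+3 .$$

The rows of $A$ and $\widehat A$ both sum to 1, so this length bounds $\log\alpha$. ∎

*Proof of Theorem 2(b).* Use Lemma 7 with opposite heads and $R$ close to 1. We may assume $d,\kappa\le e^B$, since otherwise the claim is immediate. Let $Z=Z_1$ and $r=d+1$.

**Removing large logits.** By (4) with $t=10B$, we have $\mathbb P(|Z|>11B)\le Ce^{-10B}$. Under $\mu\otimes\mu$, the inner product has density at most $\sqrt N$ and leaves $[-R,R]$ with probability at most $Ce^{-cN}$. So at most $e^{-9B}n^2$ entries of $Z$ exceed $11B$ in modulus. Call these entries *large*.

In any finite set of vectors, a basis of maximum volume expresses each vector with coefficients in $[-1,1]$, by Cramer's rule. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Remove such a basis from the columns of $Z$, and repeat until $k=\lceil e^{-3B}n\rceil$ disjoint bases have been removed. Also remove every row with at least $k$ large entries. At most an $e^{-B}$ fraction of the rows, and of the columns, is removed.

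Each remaining row has no large entry in at least one of the bases. Its remaining entries are therefore at most $11Br$ in modulus. Let $Z'$ be $Z$ with the removed rows and columns set to zero. Then

$$\operatorname{rank}Z'\le r,\qquad\|Z'\|_2^2\le(11B)^2(1+r^2e^{-9B}),\qquad\mathbb E|Z'|\le12B .$$

**A uniform approximation.** Apply Lemma 5 to $Z'$ with a radius in $(R,1)$. This gives a function $\phi$ with $|\phi|\le22B\sqrt d$.

Let $I=[-\log\kappa-7\log B,\ 7\log B]$, and use (4) with $t=7\log B$. The removed and large entries contribute exponentially little, so

$$\mathbb E\operatorname{dist}(Z'-B|\rho|,I)\le CB^{-6}.$$

A Taylor polynomial $P$ of degree $O(B)$ approximates $\phi$ within $e^{-B}$ on $[-R,R]$. By convexity, the function $\operatorname{dist}(P(\rho)-B|\rho|,I)$ has average at most $CB^{-6}$ on this interval.

Since $\operatorname{avg}|P|\le13B$, its Legendre expansion gives $|P|\le CB^3$ on $[-R,R]$. Markov's polynomial inequality then gives $|P'|\le CB^5$ there. A nonnegative function with Lipschitz constant $CB^5$ and average $CB^{-6}$ is at most 1 when $B$ is large. Thus $\phi_1=\phi+\frac12\log\kappa$ satisfies

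$$\big|\phi_1(\rho)-B|\rho|\big|\le E:=\tfrac12\log(B^{16}\kappa)\quad\text{on }[-R,R],\qquad|\phi_1|\le M:=B^2\sqrt d\quad\text{on }\overline{\mathbb D_R}.$$

**Rescaling at the origin.** Let $\sigma=4\log M/(\pi R)$, so that $\sigma\to\infty$ and $\sigma=O(B)$. Fix $\beta<\beta_*$. We claim that $\sigma E/B>\beta$ for all large $B$ and all estimators.

Suppose instead that $\sigma E/B\le\beta$ along a sequence with $B\to\infty$. The functions $g_B(z)=(\sigma/B)\phi_1(z/\sigma)$ are within $\beta$ of $|x|$ on $[-R\sigma,R\sigma]$. On the upper half-disc of radius $R\sigma$, the modulus of $g_B(z)/(z+\mathrm i)$ is at most 2 on the diameter and at most $M$ on the arc. By (1),

$$|g_B(z)|\le2|z+\mathrm i|\,M^{\omega_{R\sigma}(z)}=2|z+\mathrm i|\,e^{\operatorname{Im}z+o(1)},$$

uniformly on bounded sets. The symmetric bound holds in the lower half-plane. By Montel's theorem, a subsequence converges to an entire function of type at most 1 within $\beta$ of $|x|$ on $\mathbb R$. This contradicts $\beta<\beta_*$.

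Therefore

$$\log(B^4d)\log(B^{16}\kappa)=4E\log M=\pi R\sigma E>\pi R\beta B .$$

Choose $R$ and $\beta$ so that $\pi R\beta\ge\pi\beta_*-\gamma$. ∎

### B.5 Removing a Single Head

With several estimator heads, the head that covers an edge may vary arbitrarily from edge to edge. Averaging each head separately loses this information. We instead average the polynomial whose roots are the estimator's logits. It has degree less than $H$, yet it must nearly vanish at each of the $H$ reference logits.

*Proof of Theorem 3.* Use Lemma 7 with independent heads and $R=1/2$. Let the estimator have $h<H$ heads. We may assume $d,\kappa\le e^B$.

Put $t=K_1\log B$, with the constant $K_1$ chosen below, and let $Y_k=(Z_k-t)/B$. The logit bound gives $|Z_k|\le2B^K+\log n$. Hence, for large $B$,

$$\prod_k(2+|Y_k|)\le B^{K_2},$$

where $K_2$ depends only on $H$ and $K$. Set $K_1=K_2+2H+2$.

By (4), outside an event of probability $CB^{-K_1}$, all gaps $\psi(\rho)-Y_k$ are nonnegative and the smallest is at most

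$$\delta=(\log\kappa+2t)/B\ge1/B .$$

Outside that event, for every $r>0$,

$$0\le\prod_k(\psi(\rho)-Y_k)\le\frac\delta r\prod_k(\psi(\rho)+r-Y_k).\tag{7}$$

**The averaged polynomial.** The coefficients of $\prod_k(s-Y_k)$ are kernels of rank at most $(d+2)^h$, bounded by $B^{K_2}$. Apply Lemma 5 with radius $3/4$ to the non-leading coefficients, and truncate the Taylor series at degree $D=\lceil C\log(Bd)\rceil=O(B)$.

This gives a polynomial $Q(\rho,s)$, monic of degree $h$ in $s$ and of degree at most $D$ in $\rho$. On $[-\frac12,\frac12]^H$, its coefficients in $s$ are within $B^{-K_1}$ of those of $\mathbb E_\rho\prod_k(s-Y_k)$. Taking expectations in (7) gives, for $\delta\le r\le1/2$,

$$|Q(\rho,\psi(\rho))|\le\frac\delta r\,|Q(\rho,\psi(\rho)+r)|+e(\rho),\tag{8}$$

where $e\ge0$ has integral at most $CB^{K_2-K_1}\le B^{-2H-1}$ over the cube.

Let $U(r)$ be the maximum of $|Q|$ on the closed complex polydisc of radius $r$ in all $H+1$ variables. Monicity and Lemma 6 give, respectively,

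$$U(r)\ge r^h,\qquad U(1/D)\le B^C.\tag{9}$$

**Growth between scales.** We claim that there are constants $\Gamma>1$ and $C$ such that

$$U(r)\le C\sqrt{\delta/r}\;U(\Gamma r)\qquad\text{for }\delta<r\le1/2.\tag{10}$$

Put $F_l(\rho)=Q(\rho,\rho_l)$. Let $I_l$ be the real cube of half-side $r/8$ whose center has $l$th coordinate $r/2$ and all other coordinates 0. On $I_l$ we have $\psi(\rho)=\rho_l$. The average of $e$ over $I_l$ is at most $(4/r)^HB^{-2H-1}\le C\delta r^{h-1}$. So (8) and (9) give

$$\operatorname{avg}_{I_l}|F_l|\le C(\delta/r)\,U(2r).$$

By Lemma 6, there is a constant $C_1\ge2$ such that every polynomial of total degree less than $j$ is bounded on $\overline{\mathbb D_{Hr}^H}$ by $C_1^j$ times its average modulus on $I_l$. Set $\Gamma=HC_1^2$.

On $\mathbb D_{\Gamma r}^H$ we have $|F_l|\le U(\Gamma r)$. The Taylor polynomial of $F_l$ of total degree less than $j$ therefore has error at most $2C_1^{-2j}U(\Gamma r)$ on $\overline{\mathbb D_{Hr}^H}$. Consequently

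$$|F_l|\le C\,C_1^j\big(\delta/r+C_1^{-2j}\big)U(\Gamma r)\qquad\text{on }\overline{\mathbb D_{Hr}^H}.$$

Taking the least $j$ with $C_1^{-2j}\le\delta/r$ bounds the right side by $C\sqrt{\delta/r}\,U(\Gamma r)$.

Now let $\rho$ lie on the torus $|\rho_l|=lr$, $l=1,\dots,H$. Its $H$ coordinates are at least $r$ apart. Since $Q(\rho,\cdot)$ has degree $h<H$, Lagrange interpolation at these coordinates gives

$$|Q(\rho,s)|\le C\max_l|F_l(\rho)|\qquad\text{for }|s|\le r.$$

The maximum principle extends the resulting bound from the torus to the polydisc it encloses, which contains $\mathbb D_r^H$. This proves (10).

**Iteration.** Let $X=\log(1/(D\delta))$, and suppose $X$ exceeds a sufficiently large constant. For $\sqrt{\delta/D}\le r\le1/D$ we have $\delta/r\le e^{-X/2}$, so (10) gives $U(\Gamma r)\ge e^{X/8}U(r)$. This range contains $\lfloor X/(2\log\Gamma)\rfloor$ consecutive steps. By (9),

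$$B^{-h}e^{cX^2}\le U(1/D)\le B^C .$$

In all cases, then, $X\le C\sqrt{\log B}$. Finally,

$$e^{-C\sqrt{\log B}}\le D\delta\le\frac{C\log^2B}{B}\,\log(2d)\log(2\kappa).$$

Absorbing the factor $C\log^2B$ into the exponential proves the theorem. ∎
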